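# The Communication Cost of Exact Distributed Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative algorithms for distributed principal component analysis (PCA) typically exchange $d\times K$ matrices, so their communication grows in proportion to the number $K$ of components. This paper determines how much communication the task requires. Suppose that each link carries one vector per round, the leading eigenvalues have relative gaps of at least $\Delta$, and the dimension $d$ is large. On a bounded-degree network of diameter $D$, we prove that
$$\Theta\Big(\frac{D\log(d/\epsilon)+\sqrt K}{\sqrt\Delta}\Big)$$
rounds are necessary and sufficient to find $K$ principal components to accuracy $\epsilon$. The lower bound permits unlimited local linear algebra and free scalar messages. The result follows from bounds for individual spectra and arbitrary networks, expressed through an explicit function of the leading eigenvalues. The same function gives, with leading constant one, the number of matrix–vector products needed by the best adaptive algorithm on each spectrum. A gossip implementation improves the known communication bounds by a factor of $\sqrt K$, up to logarithms.

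## I. Introduction

PCA both compresses data and decorrelates its features. Compression needs only the principal subspace, while decorrelation needs the individual eigenvectors of the covariance matrix. Gang and Bajwa [1] study the second task when the samples are spread over a network without a server. Their algorithm, FAST-PCA, is designed to reach the exact eigenvectors at every node with little communication. They assume that the leading eigenvalues are distinct, which makes the components identifiable, and they count communication in units of $d\times K$ matrices.

This raises the question of how little communication is possible. It turns out that the $d\times K$ unit is too large. When the eigenvalues are distinct, one transmitted vector can serve many components, because polynomial filters can separate them afterwards. We compute the price of this separation and show that it cannot be avoided.

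In this section, $L=\ln(\sqrt d/\epsilon)$, $\Delta=\min_{k\le K}(\lambda_k-\lambda_{k+1})/\lambda_1$, and $\beta$ is the second-largest absolute eigenvalue of the gossip matrix.

### A. Relation to Prior Work

FAST-PCA [1], DeEPCA [2] and the accelerated method of Aguié, Even and Massoulié [3] all exchange blocks of at least $K$ vectors. The method of [3] has the best dependence on the gap. It sends about $KL^2/\sqrt{\Delta(1-\beta)}$ vectors per link. Both [2] and [3] target the subspace and need only the $K$-th gap. Other work exploits statistical similarity between nodes [4], or uses sketches whose size is polynomial in $1/\epsilon$ [5].

Our algorithm is built on classical block Lanczos [6] with a block narrower than $K$. Meyer, Musco and Musco [7] and Chen et al. [8] analyze such blocks. For block size $b$, their work gives on the order of $(K\log(1/\Delta)+bL)/\sqrt\Delta$ matrix–vector products. Robustness to eigenvalue clusters is studied in [9], [10].

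There are earlier signs of a square-root law. Discarding converged columns [6] suggests a cost of $\sum_kL/\sqrt{k\Delta}=O(L\sqrt{K/\Delta})$ products. Kuijlaars [11] uses potential theory to describe which eigenvalues Lanczos finds asymptotically, including for equally spaced spectra. Our filters combine Blaschke–Potapov products [12] with the Faber transform, as used for instance in [13].

Simchowitz, El Alaoui and Recht [14] prove that $\Omega(K\log d/\sqrt{\mathrm{gap}})$ products are needed when the top $K$ eigenvalues nearly coincide. Like them, we track a $K\times K$ overlap matrix. Worst-case lower bounds for low-rank approximation appear in [15], [16]. These results do not give the cost of a prescribed spectrum with separated eigenvalues, and they do not involve a network.

We also borrow four known devices. Revealing a random rotation one query at a time is used in [17], [18]. Our communication model follows the span models of [19], [20], and our two-node instance is related to that of [19]. Cuts in time-expanded graphs are used for round lower bounds in [21]. Our aggregation step is linear network coding [22].

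### B. Our Contributions

1. We determine the worst-case number of rounds, up to a constant, on bounded-degree networks, hypercubes and complete graphs (Corollary 1). The number of components enters additively, through $\sqrt K$.
2. For every network and every spectrum with $\lambda_1\le\frac32\lambda_{K+1}$, we give upper and lower bounds within a factor $O(\log(1/\Delta))$ of each other. On the networks just listed they agree up to a constant (Theorems 2 and 6).
3. For every spectrum with distinct leading eigenvalues, we determine the optimal number of matrix–vector products, including the leading constant (Theorem 5).
4. In the gossip setting of [1]–[3], we show that $O\big((\sqrt K+L)(L+\ln M)/\sqrt{\Delta(1-\beta)}\big)$ vectors per link suffice on $M$ nodes (Theorem 3).

These statements assume that $d$ is polynomially large in the other parameters, as specified in (3). The main new tool is a determinant potential that increases by a bounded amount with each transmitted vector.

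### C. Notation and Organization

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The Krylov space $\mathcal K_n(C,\Omega)$ is the range of $[\Omega,C\Omega,\dots,C^{n-1}\Omega]$. All implicit constants are absolute.

Section II states the problem and Section III gives the algorithm. Sections IV and V prove the upper and lower bounds, and Section VI concludes. Supporting proofs are in the appendices.

## II. Problem Description

The network is a connected simple undirected graph with $M\ge2$ nodes, diameter $D$ and edge connectivity $\chi$. The samples at node $p$ define a $d\times d$ matrix $C_p\succeq0$. The global covariance $C=\sum_pC_p$ has orthonormal eigenvectors $q_k$ and decreasing eigenvalues $\lambda_k$. Its *leading spectrum* is $\lambda_1>\dots>\lambda_{K+1}>0$. Let $Q=[q_1,\dots,q_K]$, and for $0<\epsilon\le1/2$ put
$$\Delta=\min_{k\le K}\frac{\lambda_k-\lambda_{k+1}}{\lambda_1},\qquad \kappa=\max\Big\{\frac1\Delta,\frac{\lambda_1}{\lambda_{K+1}}\Big\},\qquad L=\ln\frac{\sqrt d}{\epsilon}.$$
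Then $\kappa\ge K+1$ and $L\ge1$. Unit vectors $x_1,\dots,x_l$ are *$\epsilon$-accurate* if $\sum_{k\le l}\min_\pm\|x_k\pm q_k\|^2\le\epsilon^2$. Every node must obtain $K$ such vectors.

**Communication model.** In a *vector protocol*, all nodes start with the same set of at most $\sqrt d$ independent standard Gaussian vectors. Node $p$ may form linear combinations of the vectors it holds and multiply them by $C_p$ any number of times. In each round it may send one held vector to each neighbor. Its outputs must be held vectors.

Local resolvents and spectral projections are therefore free, and the methods of [1]–[3] fit the model. In our lower bound, the coefficients of the linear combinations may depend on all the data in the network, so scalar messages are free as well. Our algorithm uses only information that each node has received.

**Network quantities.** Let $\tau(b)$ be the least number of rounds such that, for each pair of nodes considered separately, $b$ packets can be routed from one to the other. A link carries one packet per round in each direction. Then
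$$\max\{D,b/\chi\}\le\tau(b)\le D+b-1.$$
Let $\psi$ be the least number with $\tau(b)\le\psi(D+b/\chi)$ for all $b$. We have $\psi\le\chi$, so $\psi=O(1)$ on bounded-degree networks. On complete graphs and hypercubes, any two nodes are joined by $\chi$ edge-disjoint paths of length at most $D+1$, so $\psi\le2$.

**Spectral quantities.** For $j,k\le K$ with $j\ne k$, define
$$\sigma_k=\sqrt{1-\frac{\lambda_{K+1}}{\lambda_k}},\qquad \theta_k=\ln\frac{1+\sigma_k}{1-\sigma_k},\qquad z_k=e^{-\theta_k},\qquad g_{jk}=\ln\frac{\sigma_j+\sigma_k}{|\sigma_j-\sigma_k|}.$$
A Chebyshev filter amplifies $q_j$ by $e^{\theta_j}$ per iteration. Making it cancel $q_k$ as well will cost a factor $e^{g_{jk}}$. Our central quantity is
$$N=\max_{j\le K}\frac{L+S_j}{\theta_j},\qquad S_j=\sum_{k\le K,\;k\ne j}g_{jk}.\tag{1}$$
Let $N_i\le N$ be the same expression with $j$ and $k$ restricted to $\{i,\dots,K\}$. Put
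$$b_i=\Big\lceil\frac{\theta_iN_i}{L}\Big\rceil,\qquad R_i=\frac{L}{\theta_i}\,\tau(b_i).\tag{2}$$
Since $N_i\ge L/\theta_i$, we have $b_i\le2\theta_iN_i/L$.

**Lemma 1.** *The following hold.*

(i) *$\cosh\theta_k=2\lambda_k/\lambda_{K+1}-1$ and $e^{-g_{jk}}=|z_j-z_k|/(1-z_jz_k)$. For $j<k$,*
$$\sinh^2\frac{\theta_k}2=\frac{\lambda_k-\lambda_{K+1}}{\lambda_{K+1}},\qquad \sinh^2\frac{g_{jk}}2=\frac{\lambda_j}{\lambda_j-\lambda_k}\sinh^2\frac{\theta_k}2.$$

(ii) *$2\sqrt\Delta\le\theta_k\le\ln(4\kappa)$, $\;1-z_k^2\ge\kappa^{-1/2}$, and $g_{jk}\le\ln(4\kappa^2)$.*

(iii) *$N\le(L/2+\sqrt{8K})/\sqrt\Delta\le4\kappa L$.*

(iv) *Moving each leading eigenvalue by at most $\lambda_1/(20\kappa)$ changes each of $\theta_k$, $g_{jk}$ and $\kappa$ by a factor of at most two.*

The proof is in Appendix A. Since $d$ products reveal $C$ completely, matching lower bounds need a large dimension. Where indicated, we assume
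$$d\ge(\kappa L)^{c_0}\tag{3}$$
for a sufficiently large absolute constant $c_0$. This implies $L\ge\frac{c_0}{2}\ln(\kappa L)$.

## III. Proposed Algorithm: Narrow-Block Distributed Lanczos

The algorithm communicates only to add up matrices held by the nodes.

**Lemma 2.** *If each node holds a $d\times b$ matrix, all nodes can obtain the sum in $2\tau(b)$ rounds, using linear combinations whose coefficients depend only on the graph.*

The proof is in Appendix B.

**Algorithm 1** (block size $b$, $n$ iterations, executed at every node)

1. Take a common Gaussian matrix $\Omega\in\mathbb R^{d\times b}$. Let $V_1$ be an orthonormal basis of its range.
2. For $t=1,\dots,n$:
   - Compute $Y_t=\sum_pC_pV_t$ by Lemma 2.
   - Let $V_{t+1}$ be an orthonormal basis of the range of $(I-\sum_{s\le t}V_sV_s^\top)Y_t$.
3. Set $V=[V_1,\dots,V_n]$ and $Y=[Y_1,\dots,Y_n]$. Return $x_k=Vs_k$, where $s_1,s_2,\dots$ are the leading unit eigenvectors of $V^\top Y$.

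The outputs are the Ritz vectors of $C$ in $\mathcal K_n(C,\Omega)$. They are identical at all nodes and satisfy $x_j^\top Cx_k=0$ for $j\ne k$, so the features are exactly uncorrelated. Each node stores the whole Krylov basis, which can take more memory than FAST-PCA needs.

## IV. Convergence Analysis

We first construct a filter for each eigenvector and then count iterations and rounds.

### A. Auxiliary Results

Let $U_r$ be the Chebyshev polynomials of the second kind, defined by $U_{-1}=0$, $U_0=1$ and $2xU_r=U_{r+1}+U_{r-1}$. They satisfy $|U_r|\le r+1$ on $[-1,1]$ and
$$U_r\Big(\frac{z+z^{-1}}2\Big)=\frac{z^{-r}-z^{r+2}}{1-z^2}.$$
Let $A$ be symmetric with $Aq_k=(\cosh\theta_k)q_k$ for $k\le K$, and let $\Omega\in\mathbb R^{d\times m}$. For a polynomial $f(\zeta)=\sum_rf_r\zeta^r$ with coefficients in $\mathbb R^m$, put
$$\|f\|^2=\sum_r\|f_r\|^2,\qquad \mathcal Uf=\sum_rU_r(A)\Omega f_r.$$
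With $\omega_k=\Omega^\top q_k$, the formula for $U_r$ gives
$$(1-z_k^2)\,q_k^\top\mathcal Uf=\omega_k^\top f(1/z_k)-z_k^2\,\omega_k^\top f(z_k),\qquad k\le K.\tag{4}$$

**Lemma 3.** *Let $\Omega\in\mathbb R^{d\times b}$ be arbitrary and let $j\le K$. There is a unit vector $e_j\in\mathbb R^b$, depending only on the leading spectrum and on $(\omega_k)_{k\le K,\,k\ne j}$, such that for all $n\ge0$,*
$$|\omega_j^\top e_j|\;\mathrm{dist}\big(q_j,\mathcal K_{n+1}(C,\Omega)\big)\le2(n+\kappa)^{3/2}\|\Omega\|_F\,e^{S_j/b-n\theta_j}.$$

*Proof.* Take $A=2C/\lambda_{K+1}-I$. We build a $b\times b$ rational matrix function, starting from $\Psi=I$. For each $k\le K$ with $k\ne j$ in turn, let $u$ be a unit vector parallel to $\Psi(z_k)^\top\omega_k$, or any fixed unit vector if this is zero. Replace $\Psi(\zeta)$ by
$$\Psi(\zeta)\Big(I-uu^\top+\frac{\zeta-z_k}{1-z_k\zeta}\,uu^\top\Big).$$
After this step $\omega_k^\top\Psi(z_k)=0$, and later steps preserve the identity.

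The final $\Psi$ is analytic on the closed unit disc and unitary on the unit circle. By Lemma 1(i), $|\det\Psi(z_j)|=e^{-S_j}$. Hence some unit vector $y$ has $\|\Psi(z_j)y\|\ge e^{-S_j/b}$. Put $h(\zeta)=\Psi(\zeta)y=\sum_rh_r\zeta^r$ and $e_j=h(z_j)/\|h(z_j)\|$. Parseval's identity gives $\sum_r\|h_r\|^2=1$.

Let $f(\zeta)=\sum_{r=0}^nh_{n-r}\zeta^r$. Then $\mathcal Uf\in\mathcal K_{n+1}(C,\Omega)$ and
$$f(1/z)=z^{-n}h(z)-\sum_{r>n}h_rz^{r-n}.$$
For $0<z<1$, both the last sum and $f(z)$ have norm at most $(1-z^2)^{-1/2}$. By (4) and Lemma 1(ii),
$$\Big|q_k^\top\mathcal Uf-\frac{z_k^{-n}\,\omega_k^\top h(z_k)}{1-z_k^2}\Big|\le2\kappa^{3/4}\|\omega_k\|,\qquad k\le K.$$
The subtracted term vanishes unless $k=j$. For $k>K$, the eigenvalue of $A$ lies in $[-1,1]$, so $|q_k^\top\mathcal Uf|\le(n+1)^{3/2}\|\omega_k\|$.

Thus $\|\mathcal Uf-\alpha q_j\|\le2(n+\kappa)^{3/2}\|\Omega\|_F$ for a scalar with $|\alpha|\ge e^{n\theta_j-S_j/b}|\omega_j^\top e_j|$. The claim follows. ∎

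The next lemma, proved in Appendix C, passes from subspaces to individual eigenvectors. We say that orthonormal vectors $x_1,\dots,x_l$ have *deficit* at most $\gamma$ if
$$\sum_{k\le r}x_k^\top Cx_k\ge\sum_{k\le r}\lambda_k-\gamma\lambda_1\quad\text{for all }r\le l.$$

**Lemma 4.** *Let $l\le K$.*

(a) *If $\sum_{k\le l}\mathrm{dist}(q_k,\mathcal V)^2\le\eta^2<1$, the first $l$ Ritz vectors in $\mathcal V$ exist and have deficit at most $2\eta^2$.*

(b) *Deficit at most $\gamma$ implies $\sum_{k\le l}\min_\pm\|x_k\pm q_k\|^2\le8l\kappa\gamma$.*

### B. Analysis of Algorithm 1

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $l\le K$ and $0<\delta\le1/2$. If*
$$n-1\ge\max_{j\le l}\frac{L+S_j/b+c\ln(\kappa bL/\delta)}{\theta_j},$$
*then the first $l$ outputs of Algorithm 1 are $\epsilon$-accurate with probability at least $1-\delta$.*

*Proof.* The vectors $\omega_k$ are independent and standard Gaussian, so each $\omega_j^\top e_j$ is standard normal. With probability at least $1-\delta$,
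$$\|\Omega\|_F^2\le2db/\delta\quad\text{and}\quad|\omega_j^\top e_j|\ge\delta/(2K)\ \text{ for all }j\le K.\tag{5}$$
Put $a=\kappa bL/\delta\ge4$, and let $n_0$ be the ceiling of the maximum in the statement. Lemma 1 gives $n_0=O(ca^2)$. Applying Lemma 3 with $n_0$, and using that Krylov spaces are nested, we get
$$\mathrm{dist}\big(q_j,\mathcal K_n(C,\Omega)\big)\le O(c^{3/2})\,a^{5-c}\,\epsilon\le\frac{\epsilon}{8\kappa^2},\qquad j\le l,\tag{6}$$
when $c$ is large. Lemma 4 completes the proof. ∎

**Theorem 2.** *Assume (3). A vector protocol gives every node $K$ $\epsilon$-accurate vectors, with probability at least $1/2$, within either of the following numbers of rounds:*

(a) $O\big(\psi\,(DL/\theta_K+N/\chi)\big)$;

(b) $O\big((1+\log(\theta_1/\theta_K))\max_iR_i\big)$.

*Proof.* (a) Run Algorithm 1 with $b=\min\{\chi D,K\}$. An iteration takes $2\tau(b)\le4\psi D$ rounds. If $b=\chi D$, then $S_j/(b\theta_j)\le N/(\chi D)$. If $b=K$, then $S_j/b\le\ln(4\kappa^2)=O(L)$. In both cases, Theorem 1 and (3) show that $O(L/\theta_K+N/(\chi D))$ iterations suffice.

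(b) Split $1,\dots,K$ into consecutive groups. The group starting at $i$ contains all $j\ge i$ with $\theta_j\ge\theta_i/2$. There are at most $1+\log_2(\theta_1/\theta_K)$ groups, which we process in order.

For the group $\{i,\dots,l\}$, let $C'$ be the compression of $C$ to the orthogonal complement of the vectors $x_1,\dots,x_{i-1}$ already found. Run Algorithm 1 on $C'$ with $b_i$ fresh Gaussian vectors, accuracy $\epsilon'=\epsilon/(5\kappa^2)$ and failure probability $1/(2K)$. Keep the first $l-i+1$ outputs as $x_i,\dots,x_l$. All projections are local, and (3) ensures that at most $\sqrt d$ Gaussian vectors are used in total.

We show inductively that each stage adds at most $\epsilon'^2$ to the deficit. Suppose the current deficit is $\gamma\le K\epsilon'^2\le1/(20\kappa)$. Index the eigenvalues of $C'$ as $\lambda'_i\ge\dots\ge\lambda'_d$. Interlacing gives $\lambda'_k\ge\lambda_k$, and comparing traces gives $\sum_{k\ge i}(\lambda'_k-\lambda_k)\le\gamma\lambda_1$. Hence Lemma 1(iv) applies.

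By Theorem 1, the stage needs $O(L/\theta_i+N_i/b_i)=O(L/\theta_i)$ iterations, which take $O(R_i)$ rounds. If $q'_k$ are the eigenvectors of $C'$, the new vectors satisfy
$$x_k^\top Cx_k\ge\lambda'_k(x_k^\top q'_k)^2\ge\lambda_k-\lambda_1\min_\pm\|x_k\pm q'_k\|^2.$$
This proves the induction step. The final deficit is at most $K\epsilon'^2$, and Lemma 4(b) gives accuracy $\epsilon$. ∎

Lemma 2 requires knowledge of the graph. The next theorem, proved in Appendix D, uses only gossip and tolerates rounded products.

**Theorem 3.** *Assume (3). Let the nodes communicate by gossip with a symmetric doubly stochastic matrix $W$ with $\beta<1$. Suppose they know $M$, $\beta$, and $\lambda_1$ up to a constant factor. A variant of Algorithm 1 with $b=1$ is $\epsilon$-accurate with probability at least $1/2$ after*
$$O\big(N(L+\ln M)/\sqrt{1-\beta}\big)$$
*rounds of single-vector gossip. The local products are needed to only $O(L+\ln M)$ bits per entry.*

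## V. Lower Bounds

Both lower bounds follow from one deterministic statement about growing subspaces.

### A. Auxiliary Result

Keep the notation $A,\Omega,\mathcal U$ of Section IV-A. A *chain* is a sequence of subspaces with
$$\mathcal V_0=\mathrm{range}\,\Omega,\qquad\mathcal V_t\subseteq\mathcal V_{t+1}\subseteq\mathcal V_t+A\mathcal V_t.$$
A *narrow* step raises the dimension by at most one, and a *wide* step is unrestricted. We call $(A,\Omega)$ *$n$-generic* if
$$\|Q^\top\Omega\|_F^2\le8Km\quad\text{and}\quad\|(I-QQ^\top)\,\mathcal Uf\|^2\ge\frac d{64}\|f\|^2\ \text{ whenever }\deg f<n.\tag{7}$$

**Theorem 4.** *Let $(A,\Omega)$ be $n$-generic. Consider a chain with $T$ narrow and $F$ wide steps, where $T+F<n$. Suppose every $u\in\mathrm{range}\,Q$ is within $\epsilon\|u\|$ of its last subspace. Fix $i\le K$, and suppose*
$$\ell:=L-F\theta_i-\ln(64\kappa^2\sqrt m)\ge\ln(4\kappa^3).$$
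*Then, for every $j\in\{i,\dots,K\}$,*
$$T\theta_j\ge\ell-1+\sum_{i\le k\le K,\;k\ne j}g_{jk}.$$

The approximation hypothesis holds whenever the last subspace contains $K$ $\epsilon$-accurate vectors.

*Proof.* Throughout the proof, $k$ ranges over $\{i,\dots,K\}$.

*Step 1: Passing to polynomials.* Write $f^\flat=(f-f(0))/\zeta$. For a space $\mathcal F$ of polynomials, write $\mathcal F^+=\mathbb R^m\oplus\zeta\mathcal F$, which is an orthogonal sum. The Chebyshev recurrence gives
$$2A\,\mathcal Uf=\mathcal U(\zeta f+f^\flat).$$
Suppose $\mathcal F$ is closed under $\flat$ and $\mathcal V\subseteq\mathcal U\mathcal F$. Then $\mathcal F\subseteq\mathcal F^+$, and so $\mathcal V+A\mathcal V\subseteq\mathcal U\mathcal F^+$. Every space between $\mathcal F$ and $\mathcal F^+$ is again closed under $\flat$.

Starting from $\mathcal F_0=\mathbb R^m$, we therefore obtain spaces with $\mathcal V_t\subseteq\mathcal U\mathcal F_t$. A wide step replaces $\mathcal F$ by $\mathcal F^+$, and a narrow step adjoins one element of $\mathcal F^+$. All degrees are at most $T+F<n$.

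*Step 2: The overlap matrix.* Put $Z=\mathrm{diag}(1/z_k)$ and $\mathcal Ef=(\omega_k^\top f(1/z_k))_k$. Let $G(\mathcal F)=\sum_f(\mathcal Ef)(\mathcal Ef)^\top$, summed over an orthonormal basis of $\mathcal F$. Then $G_0:=G(\mathcal F_0)$ is the Gram matrix of the $\omega_k$, and $G(\mathcal F^+)=G_0+ZG(\mathcal F)Z$. The matrix
$$H=G(\mathcal F)+\sum_{r\ge1}Z^{-r}G_0Z^{-r}$$
consequently changes to $ZHZ$ in a wide step. In a narrow step it changes to $H+aa^\top$ for some vector $a$ satisfying
$$H+aa^\top\preceq ZHZ.\tag{8}$$
Initially, $\operatorname{tr}H=\sum_k\|\omega_k\|^2/(1-z_k^2)\le\rho:=8Km\sqrt\kappa$.

*Step 3: The final matrix is large.* For a unit vector $(\alpha_k)$, put $u=\sum_k(1-z_k^2)\alpha_kq_k$. Then $\|u\|^2\ge1/\kappa$. Choose $f$ in the last space with $\|\mathcal Uf-u\|\le\epsilon\|u\|$. By (7), $\|f\|\le8\epsilon\|u\|/\sqrt d$. By (4) and the Cauchy–Schwarz inequality,
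$$\begin{aligned}\tfrac12\|u\|^2\le u^\top\mathcal Uf&=\alpha^\top\mathcal Ef-\sum_rf_r^\top\sum_k\alpha_kz_k^{r+2}\omega_k\\&\le\|f\|\Big[(\alpha^\top G\alpha)^{1/2}+\Big(\sum_{r\ge2}\alpha^\top Z^{-r}G_0Z^{-r}\alpha\Big)^{1/2}\Big]\le\|f\|\sqrt{2\alpha^\top H\alpha}.\end{aligned}$$
Thus, at the end of the chain,
$$H\succeq\frac{e^{2L}}{512\kappa}I.\tag{9}$$

*Step 4: The potential.* Put $z=z_j$ and $B=(I-zZ)(Z-zI)^{-1}$. This diagonal matrix has $B_{jj}=0$ and $|B_{kk}|=e^{-g_{jk}}$ for $k\ne j$. For a diagonal matrix $\Pi\succ0$, define
$$\Phi=\ln\det(\Pi+H)-\ln\det(\Pi+BHB).$$
Start with $\Pi=\rho I$, so that $\Phi\le\operatorname{tr}H/\rho\le1$. At each wide step, replace $\Pi$ by $Z\Pi Z$. Since $B$ and $Z$ commute, wide steps leave $\Phi$ unchanged.

We claim that a narrow step raises $\Phi$ by at most $2\theta_j$. Direct expansion gives
$$(Z-zI)H(Z-zI)-(I-zZ)H(I-zZ)=(1-z^2)(ZHZ-H).$$
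Put $y=(Z-zI)^{-1}a$, $\Gamma_1=\Pi+H$ and $\Gamma_0=\Pi+BHB$. The identity and (8) imply
$$\Gamma_1\succeq\Gamma_0+(1-z^2)yy^\top.$$
We also have $za=(1-z^2)y-Ba$. For any vector $x$, the Cauchy–Schwarz inequality now gives
$$\begin{aligned}z^2(a^\top x)^2&\le\big[1-z^2+(Ba)^\top\Gamma_0^{-1}Ba\big]\big[(1-z^2)(y^\top x)^2+x^\top\Gamma_0x\big]\\&\le\big[1-z^2+(Ba)^\top\Gamma_0^{-1}Ba\big]\;x^\top\Gamma_1x.\end{aligned}$$
Taking $x=\Gamma_1^{-1}a$ and rearranging yields
$$\frac{1+a^\top\Gamma_1^{-1}a}{1+(Ba)^\top\Gamma_0^{-1}Ba}\le z^{-2}.$$
By the matrix determinant lemma, the logarithm of the left side is the increase of $\Phi$. This proves the claim, so the final potential is at most $1+2T\theta_j$.

*Step 5: Comparison.* At the end, $\Pi=\rho Z^{2F}\preceq\rho e^{2F\theta_i}I$. By (9), the matrix $\widetilde H=\Pi^{-1/2}H\Pi^{-1/2}$ satisfies $\widetilde H\succeq e^{2\ell}I$. Therefore
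$$\begin{aligned}\Phi&\ge\ln\det\widetilde H-\ln\det(I+\widetilde HB^2)=-\ln\det(\widetilde H^{-1}+B^2)\\&\ge2\ell+\sum_{k\ne j}\big[2g_{jk}-\ln(1+e^{2g_{jk}-2\ell})\big].\end{aligned}$$
By Lemma 1(ii) and the assumption on $\ell$, each logarithm in the sum is at most $\kappa^{-2}$. Their total is at most one. Comparing with Step 4 proves the theorem. ∎

Generic pairs are supplied by the following lemma, proved in Appendix E. Put $\xi_r=\cos\frac{r\pi}{n+1}$ for $1\le r\le n$.

**Lemma 5.** *Let $A$ be diagonal, let $d\ge128n(m+\ln 8n)$, and let $\mathbb E\|Q^\top\Omega\|_F^2\le Km$. Suppose that for each $r$ there are $s\ge d/(4n)$ coordinates on which $A$ equals $\xi_r$. Suppose also that the corresponding rows of $\Omega$ form a standard Gaussian matrix whose columns are scaled by fixed factors of at least $1/\sqrt2$. Then $(A,\Omega)$ is $n$-generic with probability at least $3/4$.*

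### B. Matrix–Vector Products

Consider randomized algorithms that access $C$ through adaptively chosen products $Cx$, with arbitrary queries, computation and outputs. Let $T^\star$ be the fewest products with which such an algorithm returns $K$ $\epsilon$-accurate vectors with probability at least $1/2$, for every $C\succeq0$ having the given leading spectrum.

**Theorem 5.** *Under (3), $|T^\star-N|=O(\ln(\kappa L)/\theta_K)$. In particular,*
$$T^\star=\Big(1+O\Big(\frac{\ln(\kappa L)}{L}\Big)\Big)\max_{j\le K}\frac{\ln\frac{\sqrt d}\epsilon+\sum_{k\ne j}\ln\frac{\sigma_j+\sigma_k}{|\sigma_j-\sigma_k|}}{\ln\frac{1+\sigma_j}{1-\sigma_j}}.$$

*Proof.* Theorem 1 with $b=1$ gives the upper bound. For the lower bound, consider a successful algorithm with $T\le N\le4\kappa L$ queries. Set $n=T+2$ and $m=T+K$.

Let $\Lambda$ be diagonal with first entries $\lambda_1,\dots,\lambda_K$. Include each value $\lambda_{K+1}(1+\xi_r)/2$ exactly $\lfloor(d-K-1)/n\rfloor$ times, and set the remaining entries to $\lambda_{K+1}$. Put $A=2\Lambda/\lambda_{K+1}-I$. Run the algorithm on $O^\top\Lambda O$, where $O$ is a Haar orthogonal matrix.

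We generate $O$ gradually from a Gaussian matrix $\Omega\in\mathbb R^{d\times m}$ and independent auxiliary randomness. Suppose $O$ has been revealed on a subspace $\mathcal L$. Conditionally, it maps $\mathcal L^\perp$ onto $(O\mathcal L)^\perp$ by a uniformly random isometry. A query $x$ is processed in two steps.

- If $x\notin\mathcal L$, map its normalized component in $\mathcal L^\perp$ to the normalized projection of a fresh column of $\Omega$ onto $(O\mathcal L)^\perp$. Enlarge $\mathcal L$ accordingly.
- If $\Lambda Ox\notin O\mathcal L$, give its normalized component in $(O\mathcal L)^\perp$ a uniformly random unit preimage in $\mathcal L^\perp$. Enlarge $\mathcal L$ again.

Process the $K$ outputs using only the first step, and then complete $O$ uniformly. Each choice has the correct conditional law, so $O$ is Haar distributed.

Let $v_t$ be the image of the $t$-th query under $O$. By construction,
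$$v_t\in\mathrm{range}\,\Omega+\mathrm{span}\{\Lambda v_s:s<t\}.$$
The images of the outputs lie in the corresponding space with $s\le T$. They therefore lie at the end of a chain with $T$ narrow steps and one wide step.

By Lemma 5 and (3), with positive probability the algorithm succeeds and $(A,\Omega)$ is $n$-generic. Apply Theorem 4 with $i=1$. Here $\ell=L-O(\ln(\kappa L))$, which is large enough by (3). We obtain $T\ge N-O(\ln(\kappa L)/\theta_K)$. The last statement follows from $N\ge L/\theta_K$. ∎

### C. Communication Rounds

In a network, local products are free, so Theorem 5 does not apply directly. We use local matrices that are multiples of projections, for which repeated local products yield nothing new.

**Theorem 6.** *Assume (3) and $\lambda_1\le\frac32\lambda_{K+1}$. On any network, consider a vector protocol that produces $K$ $\epsilon$-accurate vectors at some node with probability at least $1/2$, for all data with this leading spectrum. Its number of rounds $R$ satisfies*
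$$R\ge\frac1{256}\max_iR_i\ge\frac1{256}\max\Big\{\frac{DL}{\theta_K},\frac N\chi\Big\}.$$

*Proof.* The second inequality follows from $R_K=DL/\theta_K$ and $\tau(b_1)\ge b_1/\chi$. For the first, fix $i$ and suppose that $R<R_i/256$.

Let $w=\max\{1,\tau(b_i)-1\}\ge\tau(b_i)/2$. There are distinct nodes $p_1,p_2$ such that at most $b_i$ packets can be routed from $p_1$ to $p_2$ in $w$ rounds. By time reversal, the same holds from $p_2$ to $p_1$. Divide the execution into $F_0=\lceil R/w\rceil$ windows of $w$ rounds. By (3),
$$F_0\le\frac{L}{128\theta_i}+1\le\frac L{64\theta_i}.\tag{10}$$

*The instance.* Put $\mu=\lambda_{K+1}$ and $n=\lceil N_i\rceil+2$. Give $\frac78\mu P_1$ to node $p_1$, give $\frac78\mu P_2$ to node $p_2$, and give zero to all other nodes. The projections $P_1,P_2$ are block diagonal, with blocks
$$\frac12\begin{pmatrix}1+y&\pm\sqrt{1-y^2}\\ \pm\sqrt{1-y^2}&1-y\end{pmatrix},$$
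where $P_1$ takes the plus signs and $P_2$ the minus signs. Use the following blocks:

- one with $y=8\lambda_k/(7\mu)-1\in(1/7,5/7]$ for each $k\le K$;
- $\lfloor(d-2K-3)/(2n)\rfloor$ with $y=\xi_r/7$ for each $r\le n$;
- all remaining blocks with $y=1/7$.

If $d$ is odd, set $P_1=1$ and $P_2=0$ on the last coordinate. On each block, $C=\frac78\mu\,\mathrm{diag}(1+y,1-y)$, so $C$ has the required leading spectrum.

Put $A=7(P_1+P_2-I)$ and $J=P_1-P_2$. Then
$$JA=-AJ,\qquad J^2=I-A^2/49.\tag{11}$$
Let $\Omega_0$ contain the common Gaussian vectors, and put $\Omega=[\Omega_0,J\Omega_0]$, so $m\le2\sqrt d$. On each block, $J$ swaps the two coordinates and scales them by $\sqrt{1-y^2}$. Lemma 5 therefore applies to the first coordinates of the blocks. Fix an outcome in which $(A,\Omega)$ is $n$-generic and the protocol succeeds.

We have $Aq_k=(\cosh\theta'_k)q_k$, where primes refer to the shifted spectrum $\lambda'_k=\lambda_k-\frac34\mu$. Lemma 1(i) and concavity of $\operatorname{arsinh}$ give $\theta'_k\le2\theta_k$ and $g'_{jk}\ge g_{jk}$. Also $\kappa'\le\kappa$, because $\lambda'_1/\lambda'_{K+1}\le3\le1/\Delta$.

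*Effect of one window.* For a subspace $\mathcal S$, write
$$\overline{\mathcal S}=\mathcal S+P_1\mathcal S+P_2\mathcal S=\mathcal S+A\mathcal S+J\mathcal S.$$
We maintain a subspace $\mathcal S$, initially $\mathrm{range}\,\Omega_0$.

Form the time-expanded graph of a window. It has a copy of each node at each time, unit-capacity arcs for transmissions, and infinite-capacity arcs between successive copies of a node. By the max-flow min-cut theorem, we can mark at most $2b_i$ transmission arcs that meet every directed path from a copy of $p_1$ to a copy of $p_2$, and every such path from $p_2$ to $p_1$. Whenever a vector is sent on a marked arc, add it to $\mathcal S$. At the end of the window, replace $\mathcal S$ by $\overline{\mathcal S}$.

We claim that each node copy holds only vectors in
$$\mathcal S+\iota_1P_1\mathcal S+\iota_2P_2\mathcal S,$$
where $\iota_a=1$ if the copy is reachable from a copy of $p_a$ along unmarked arcs, and $\iota_a=0$ otherwise. This holds at the start of each window, and transmissions preserve it. At $p_1$ we always have $\iota_1=1$ and $\iota_2=0$, and $\mathcal S+P_1\mathcal S$ is invariant under $P_1$. The same reasoning applies at $p_2$. Local computation therefore preserves the claim as well. In particular, every vector added to $\mathcal S$ already lies in $\overline{\mathcal S}$.

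*The chain.* By (11), $J\overline{\mathcal S}\subseteq\overline{\mathcal S}+A\overline{\mathcal S}$. Adding $x\in\overline{\mathcal S}$ to $\mathcal S$ enlarges $\overline{\mathcal S}$ by $Ax$ and $Jx$, which takes two narrow steps. Replacing $\mathcal S$ by $\overline{\mathcal S}$ takes one wide step. One further wide step leads from $\mathrm{range}\,\Omega$ to the initial $\overline{\mathcal S}$. By (10), the outputs lie at the end of a chain with
$$T\le4b_iF_0\le N_i/8,\qquad F=F_0+1,\qquad T+F<n.$$

Apply Theorem 4 to the primed spectrum. We have $F\theta'_i\le L/32+2\theta_i$ and $\ln\sqrt m\le L/2$. Hence (3) gives
$$\ell\ge\tfrac{15}{32}L-O(\ln\kappa)\ge\max\{L/3+1,\ \ln(4\kappa^3)\}.$$
It follows that $2T\theta_j\ge L/3+\sum_{k\ge i,\,k\ne j}g_{jk}$ for every $j\ge i$. Thus $T\ge N_i/6$, a contradiction. ∎

Under the hypotheses of Theorem 6, the optimal number of rounds is therefore $\Theta(DL/\theta_K+N/\chi)$ whenever $\psi=O(1)$. On an arbitrary network it is $\max_iR_i$ up to a factor $O(\log(1/\Delta))$. We finish with the worst case over spectra.

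**Corollary 1.** *Let $K\Delta\le1/3$ and $d\ge(2L/\Delta)^{c_0}$. On a network with $\psi=O(1)$, the optimal number of rounds of a vector protocol, in the worst case over data with gap at least $\Delta$, is*
$$\Theta\Big(\frac{D\log(d/\epsilon)+\sqrt K/\chi}{\sqrt\Delta}\Big).$$

*Proof.* The outputs of Algorithm 1 do not change when $C$ is replaced by $C+\lambda_1I$. The shifted matrix has gap at least $\Delta/2$ and $\kappa\le2/\Delta$. Theorem 2(a) and Lemma 1(ii), (iii) give the upper bound.

For the lower bound, take $\lambda_k=1-(k-1)\Delta$ for $k\le K+1$. Then $\theta_K\le3\sqrt\Delta$ and $\sigma_k\le\sqrt{K\Delta}$. Convexity of $\operatorname{artanh}$ gives
$$g_{kK}=2\operatorname{artanh}(\sigma_K/\sigma_k)\ge\theta_K/\sigma_k,\qquad k<K.$$
Hence $N\ge(K-1)/\sqrt{K\Delta}$, and Theorem 6 applies. ∎

## VI. Conclusion

In high dimension, the communication needed for exact distributed PCA is governed by the quantity $N$ in (1). On the networks of Corollary 1, as many as $(\chi DL)^2$ components have the same worst-case order of cost as one. Our lower bounds use only approximation of the principal subspace. In the regimes where they are tight, decorrelating the features therefore costs no more than compressing them.

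Three limitations remain. The network lower bound covers vector protocols and does not cover arbitrary bit encodings. It also assumes $\lambda_1\le\frac32\lambda_{K+1}$, although the upper bounds and Theorem 5 do not. Finally, a logarithmic gap remains on networks with large $\psi$.

## Appendix A: Proof of Lemma 1

(i) The identities follow by substitution from $z_k=(1-\sigma_k)/(1+\sigma_k)$, $\tanh(\theta_k/2)=\sigma_k$, and $\tanh(g_{jk}/2)=\sigma_k/\sigma_j$ for $j<k$.

(ii) We have $\sigma_k\ge\sqrt\Delta$, $\theta_k\ge2\sigma_k$, and $1-z_k^2=4\sigma_k/(1+\sigma_k)^2\ge\sigma_k$. The upper bounds follow from (i) and $e^x\le2+4\sinh^2(x/2)$.

(iii) Concavity gives $\operatorname{arsinh}(ax)\le a\operatorname{arsinh}x$ for $a\ge1$ and $x\ge0$. By (i),
$$g_{jk}\le\frac{\min\{\theta_j,\theta_k\}}{\sqrt{|j-k|\Delta}}.$$
Now use $\sum_{k\ne j}|j-k|^{-1/2}\le2\sqrt{j-1}+2\sqrt{K-j}\le\sqrt{8K}$ together with (ii).

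(iv) Every eigenvalue and eigenvalue difference in (i) is at least $\lambda_1/\kappa$, so each changes by a factor in $[0.9,1.1]$. Thus $\kappa$, $\sinh(\theta_k/2)$ and $\sinh(g_{jk}/2)$ change by factors of at most $11/9$. The concavity inequality in (iii) transfers this bound to $\theta_k$ and $g_{jk}$. ∎

## Appendix B: Proof of Lemma 2

We use the argument of [22] over the reals. Fix a root holding $b$ input vectors. Let each vector sent during $\tau(b)$ rounds, and each of $b$ outputs at every node, be a linear combination of the vectors then available at that node. Give every coefficient its own indeterminate.

The outputs at node $p$ equal the inputs times a $b\times b$ matrix $E_p$ with polynomial entries. The polynomial $\det E_p$ is nonzero, because routing the inputs to $p$ gives $E_p=I$. Some real choice of coefficients therefore makes every $E_p$ invertible. After adjusting the output coefficients, all $E_p$ equal $I$. This broadcasts $b$ vectors in $\tau(b)$ rounds.

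The broadcast is an acyclic linear circuit for $Y\mapsto(Y,\dots,Y)$. Each entry of a circuit's matrix is a sum, over paths, of products of coefficients. Reversing all wires thus computes the transposed map $(Y_p)_p\mapsto\sum_pY_p$. The reversed circuit uses the same links in the opposite directions and order. Run it first, and then broadcast the sum. ∎

## Appendix C: Proof of Lemma 4

(a) Let $P$ project onto $\mathcal V$. Then $\operatorname{tr}P\ge l-\eta^2>l-1$, so $\dim\mathcal V\ge l$. By Ky Fan's principle, the sum of the first $r$ Ritz values is at least
$$\sum_{k\le r}q_k^\top PCPq_k\ge\sum_{k\le r}\lambda_k(q_k^\top Pq_k)^2\ge\sum_{k\le r}\lambda_k-2\lambda_1\eta^2.$$

(b) Let $X_r=[x_1,\dots,x_r]$, $Q_r=[q_1,\dots,q_r]$ and $e=r-\|Q_r^\top X_r\|_F^2$. The weights $\|X_r^\top q_k\|^2$ lie in $[0,1]$ and sum to $r$. Hence
$$\operatorname{tr}X_r^\top CX_r\le\sum_{k\le r}\lambda_k-(\lambda_r-\lambda_{r+1})e.$$
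This gives $\|X_rX_r^\top-Q_rQ_r^\top\|_F^2=2e\le2\kappa\gamma$. Subtracting consecutive projections yields
$$\min_\pm\|x_k\pm q_k\|^2\le\|x_kx_k^\top-q_kq_k^\top\|_F^2\le8\kappa\gamma.\qquad∎$$

## Appendix D: Proof of Theorem 3

Take $n=\min\{d,\lceil c_1N\rceil\}$ and $\nu=e^{-c_2L}$, with large absolute constants $c_1,c_2$. By (3), $c_2$ can be chosen to make $\nu$ smaller than any prescribed fixed power of $\epsilon/(d\kappa n)$.

*Communication.* In iteration $t$, each node rounds the entries of $C_pv_t$ to a common grid with spacing of order $\nu\lambda_1/(M\sqrt d)$. Chebyshev-accelerated gossip reduces the distance to the average by a factor $2e^{-r\sqrt{1-\beta}}$ in $r$ rounds [20]. The entries are $O(\lambda_1)$ because $C_p\preceq C$. After $O((L+\ln M)/\sqrt{1-\beta})$ rounds, every node knows the sum of the rounded entries to within half a grid step, and so recovers it exactly.

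All nodes thus obtain the same $y_t$, with $\|y_t-Cv_t\|\le\nu\lambda_1$. They orthonormalize it against $v_1,\dots,v_t$ to get $v_{t+1}$, choosing a common orthogonal unit vector if the remainder is zero. At the end they diagonalize $\frac12(V^\top Y+Y^\top V)$.

*Accuracy.* Extend $v_1,\dots,v_n$ to an orthonormal basis. In this basis, set to zero the entries $(s,t)$ and $(t,s)$ of $C$ with $t<n$ and $s\ge t+2$. These entries equal $v_s^\top(Cv_t-y_t)$, so the change has norm at most $\nu'\lambda_1$, where $\nu'=\sqrt{2n}\,\nu$. Adding $\nu'\lambda_1I$ gives a matrix $\widetilde C\succeq0$ with
$$\|\widetilde C-C\|\le2\nu'\lambda_1,\qquad\mathcal K_n(\widetilde C,\Omega)\subseteq\mathrm{range}\,V.$$
By Weyl's inequality, Lemma 1(iv) applies to $\widetilde C$. By the Davis–Kahan theorem, its eigenvectors satisfy $\|\widetilde q_j-q_j\|=O(\kappa\nu')$ for suitable signs.

On the event (5) with $\delta=1/2$, we therefore have $|\Omega^\top\widetilde q_j|\ge1/(8K)$. Lemma 3 is deterministic and has $e_j=\pm1$ when $b=1$, so it applies even though $\widetilde C$ depends on $\Omega$. As in (6), it gives $\mathrm{dist}(q_j,\mathrm{range}\,V)\le\epsilon/(8\kappa^2)$ for large $c_1,c_2$. If $n=d$, this bound is trivial.

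Finally, $\frac12(V^\top Y+Y^\top V)$ differs from $V^\top CV$ by at most $\sqrt n\,\nu\lambda_1$ in norm. Using it adds at most $2K\sqrt n\,\nu$ to the deficit in Lemma 4(a). Lemma 4(b) gives accuracy $\epsilon$. ∎

## Appendix E: Proof of Lemma 5

By Markov's inequality, the first condition in (7) fails with probability at most $1/8$.

An $s\times m$ standard Gaussian matrix has least singular value below $\sqrt s-\sqrt m-x$ with probability at most $e^{-x^2/2}$ [23]. Here $s\ge32(m+\ln8n)$. Take $x=\sqrt s/4$ and a union bound. With probability at least $7/8$, each of the $n$ scaled row blocks has squared least singular value at least $s/8$.

For $0\le l<n$, we have $U_l(\xi_r)\sin\frac{r\pi}{n+1}=\sin\frac{(l+1)r\pi}{n+1}$. As vectors indexed by $r$, the right sides are orthogonal with squared norm $(n+1)/2$. For $\deg f<n$, it follows that
$$\|(I-QQ^\top)\,\mathcal Uf\|^2\ge\frac s8\sum_{r=1}^n\Big\|\sum_lU_l(\xi_r)f_l\Big\|^2\ge\frac{s(n+1)}{16}\|f\|^2\ge\frac d{64}\|f\|^2.\qquad∎$$
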